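\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\surf}{\mathsf{surf}}
\newcommand{\Iso}{\mathsf{Iso}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\title{Which functions can be recognized up to rotation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

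\begin{document}
\maketitle

\begin{abstract}
Fix $g:\R^n\to\bits$. How many queries does it take to test whether an unknown function is a rotation of $g$, or is far from every rotation of $g$ under the Gaussian measure? De, Mossel and Neeman showed that the number is independent of $n$ when $g$ depends on few linear forms and has small surface area. We prove a converse that holds for each $g$ individually.

Suppose that queries have finite precision: they have bounded norm and are perturbed by a little Gaussian noise. Charge the tester for both the number of queries and the inverse of the noise level. We show that for \emph{every} measurable $g$, the cost of testing is polynomially related to the least $\kappa$ such that $g$ is close to a function of $\kappa$ linear forms and the norm, with surface area at most $\kappa$. The upper and lower bounds differ by a constant factor in the proximity parameter. The lower bound holds for adaptive testers. It follows from a general theorem: to an algorithm of cost $q$, a random rotation of any function looks like a random function of $\poly(q)$ linear forms and the norm.

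With exact queries, the same characterization holds for noise-tolerant testers when $g$ has bounded surface area. It fails without that bound: every function can be changed on a set of arbitrarily small measure so that its rotations become testable with $O(1/\eps)$ exact queries. This gives a rotation-invariant property that is testable with $O(1/\eps)$ queries, but whose distance takes $\Omega(n^{1/4})$ queries to estimate.
\end{abstract}

\section{Introduction}

A property tester is given query access to a function $f$ and must decide whether $f$ belongs to a class $\cP$ or is far from it. When $\cP$ is invariant under a group, the simplest case is that of a single orbit. This is the problem of \emph{isomorphism testing}: given a known function $g$, is $f$ the same function in other coordinates? For any group, the basic question is which $g$ make this easy. Fischer~\cite{Fis05} answered it for graphs, and Wimmer and Yoshida~\cite{WY13} for linear maps of $\mathbb{F}_2^n$. For permutations of Boolean variables, juntas are easy~\cite{FKRSS04}, and so are functions that are symmetric in all but a few variables~\cite{BWY15,CFGM12}. Blais, Weinstein and Yoshida~\cite{BWY15} conjectured that these are essentially the only easy functions.

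We study the question for rotations of $\R^n$. The distance $\dist(f,g)$ is the probability that $f(x)\ne g(x)$ for a standard Gaussian $x$, and
\[
\Iso(g)=\{g\circ U: U\in O(n)\}.
\]
An \emph{$\eps$-tester} for $\cP$ accepts each $f\in\cP$, and rejects each $f$ with $\dist(f,\cP)\ge\eps$, with probability at least $2/3$. It is \emph{$\eta$-tolerant} if it also accepts, with that probability, each $f$ within distance $\eta$ of a member of $\cP$. Testers may be adaptive, and their running time is unrestricted.

De, Mossel and Neeman~\cite{DMN19} call a function of $k$ linear forms a \emph{linear $k$-junta}. They proved that a linear $k$-junta $g$ of Gaussian surface area $s$ can be learned up to rotation, and that $\Iso(g)$ can be tested, with a number of queries that depends only on $k$, $s$ and $\eps$. Their lower bound concerns non-adaptive algorithms and one particular distribution of functions in the plane. It leaves open whether their two hypotheses describe the problem or only their method.

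\begin{question}\label{q:main}
If $\Iso(g)$ can be tested with few queries, must $g$ be close to a low-dimensional function with small surface area?
\end{question}

One adjustment is needed at once, because a function of the norm $|x|$ is its own only rotation. We call $h$ a \emph{radial $k$-junta} if $h(x)$ is determined by $|x|$ and by the projection of $x$ to a subspace of dimension at most $k$. Equivalently, $h$ is invariant under all rotations that fix this subspace pointwise. These are the Gaussian counterparts of partially symmetric functions.

The answer to Question~\ref{q:main} turns out to depend on how precisely a tester can place its queries.

\begin{definition}\label{def:main}
An algorithm has \emph{precision} $\sigma\in(0,1]$ if each of its queries satisfies $|x|\le\sqrt n/\sigma$ and is answered by $f(x+\sigma z)$, where $z$ is a fresh standard Gaussian vector that the algorithm does not see. For $g:\R^n\to\bits$, let
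\begin{itemize}
\item $Q_\eps(g)$ be the least integer $q\ge1$ such that $\Iso(g)$ has an $\eps$-tester with at most $q$ queries and precision $1/q$;
\item $\kappa_\eps(g)$ be the least integer $\kappa\ge1$ such that $g$ is $\eps$-close to a Boolean radial $\kappa$-junta of surface area at most $\kappa$.
\end{itemize}
\end{definition}

Our main result is that these two quantities are polynomially related, with no hypothesis on $g$.

\begin{theorem*}
There are absolute constants $c,C>0$ such that for all $n\ge3$, all measurable $g:\R^n\to\bits$ and all $\eps\in(0,1/2)$,
\[
c\,\kappa_{4\eps}(g)^{1/11}\ \le\ Q_\eps(g)\ \le\ \big(\kappa_{\eps/4}(g)/\eps\big)^{C}.
\]
The upper bound is attained by a non-adaptive, $(\eps/10)$-tolerant tester.
\end{theorem*}

The upper bound is proved in Section~\ref{sec:alg} and the lower bound in Section~\ref{sec:lb}. If we ask for a tester in every ambient dimension, as~\cite{DMN19} does, then the norm drops out (Corollary~\ref{cor:linear}). At finite precision, the linear juntas of small surface area are therefore, up to approximation, the only functions that can be recognized in a dimension-free way.

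\subsubsection*{Every function looks low-dimensional}

The lower bound comes from a statement about arbitrary algorithms (Theorem~\ref{thm:sim}).

\begin{theorem*}
For every measurable $g:\R^n\to\bits$ and every adaptive algorithm with $q$ queries and precision $\sigma$, there is a distribution on Boolean radial $O(q^7/\sigma^4)$-juntas that the algorithm distinguishes from a random rotation of $g$ with advantage at most $0.1$.
\end{theorem*}

Hence any nonempty rotation-invariant property with such an $\eps$-tester has a member that is $\eps$-close to a radial $O(q^7/\sigma^4)$-junta.

\subsubsection*{Exact queries}

Now let the tester see $f(x)$ at any point $x$ it chooses. If $g$ has bounded surface area and the tester tolerates some noise, dimension still governs the query complexity (Theorems~\ref{thm:exact} and~\ref{thm:alg}).

\begin{theorem*}
Let $g$ have surface area at most $s$, where $s\ge1$. If $\Iso(g)$ has an $\eta$-tolerant $\eps$-tester with $q$ exact queries, then $g$ is $\eps$-close to a radial $O(q^4s^2/\eta^2)$-junta. Conversely, if $g$ is $(\eps/16)$-close to a Boolean radial $k$-junta, then $\Iso(g)$ has an $(\eps/10)$-tolerant $\eps$-tester with $\poly(k,s,1/\eps)$ queries.
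\end{theorem*}

Neither the surface area bound nor the tolerance can be dropped. In fact, the functions that are easy to test with exact queries are dense (Theorem~\ref{thm:self}).

\begin{theorem*}
For every measurable $g_0:\R^n\to\bits$ and $\beta\in(0,1)$ there is a function $g$ with $\dist(g,g_0)\le\beta$ such that, for every $\eps$, $\Iso(g)$ has a non-adaptive, $\Omega(\beta\eps^2)$-tolerant $\eps$-tester with $O(1/\eps)$ exact queries. If tolerance is not required, we can take $g=g_0$ almost everywhere.
\end{theorem*}

So the Gaussian analogue of the conjecture of~\cite{BWY15} is true at finite precision, once smoothness is added to its conclusion, and is false for exact queries. We do not characterize the rough functions that are testable with exact queries, and we have not optimized any exponents.

\subsection{Related Work}

\paragraph{Testing linear juntas.}
For any rotation-invariant class of linear $k$-juntas of surface area at most $s$, the tester of~\cite{DMN19} makes $(sk/\eps)^{O(k)}$ queries. The same authors later gave a fully tolerant tester with $k^{\poly(s/\eps)}$ queries~\cite{DMN21}. Our upper bound adapts their method of principal components of gradients. For a single orbit we obtain a fixed polynomial and allow dependence on the norm. Our main contributions are the lower bounds and the construction for exact queries.

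\paragraph{Isomorphism testing and dimension reduction.}
The idea of fooling a tester with a low-complexity object built from a random piece of the target appears in work on graphs~\cite{Fis05} and in the ``crunching'' of~\cite{CFGM12}. The map we use is a spherical version of the dimension reduction of Ghazi, Kamath and Raghavendra~\cite{GKR18}, who showed that it preserves correlations between low-degree polynomials. We need it to preserve the whole view of an adaptive algorithm.

\paragraph{Testing versus estimation.}
Testable properties of dense graphs~\cite{FN07}, and testable affine-invariant properties over a fixed prime field~\cite{HL13}, admit distance estimation with a constant number of queries. Fischer and Fortnow~\cite{FF06} showed that this fails for general properties, by attaching a proof of proximity to the input. Section~\ref{sec:self} borrows their idea. The new difficulty is that the proof is rotated together with the function, so it cannot simply list the entries of the rotation.

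\paragraph{Linearity testing over the reals.}
Khot and Moshkovitz~\cite{KM13} analyzed a Gaussian linearity test in $L_2$ using Hermite expansions. Arora et al.~\cite{ABFKY23}, building on~\cite{FY20}, allow both additive error and a fraction of arbitrary values. Their setting is distribution-free, and the additive error grows by a factor polynomial in $n$. Lemma~\ref{lem:blr} is a dimension-free statement of this kind for the Gaussian measure.

\subsection{Techniques}

Against a random rotation of $g$, an algorithm controls only the Gram matrix of its queries. We may therefore assume that all $2^q$ points it could query lie in one $q$-dimensional subspace. Project these points to a random $m$-dimensional subspace and restore their lengths. Up to a rotation, each point moves by an angle of about $\sqrt{q/m}$. In Euclidean terms this is a large move, of length about $\sqrt{qn/m}$. Under a random rotation, however, the change in a Lipschitz function is subgaussian at the scale of the angle. This tail bound pays for all $2^q$ points at a cost of only $\sqrt q$.

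An arbitrary $g$ is not Lipschitz, so we first blur it at a scale well below the precision of the algorithm. We then round the blurred function randomly to a Boolean one. A tester must accept the rounded function, and this forces $g$ to be close to a smooth function. It must also accept the projected version, and this forces $g$ to be close to a radial junta.

With exact queries, the radius of a query is a channel of unlimited capacity that rotations do not disturb. We use it to store, along the ray through each unit vector $\theta$, the long code of $\theta$. In $g\circ U$ the same ray stores $U\theta$. In an arbitrary $f$ that passes the long code test, it stores some unit vector $u(\theta)$. A constant number of bits suffices to check that $x\mapsto|x|\,u(x/|x|)$ is linear to very high accuracy. This map preserves norms by construction, so it must be nearly a rotation. The tester never learns the rotation, but it can use the long code to compare $f$ with the rotated $g$.

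\section{Preliminaries}

Throughout, $n\ge3$, all functions are Borel, and $\gamma_n$ is the standard Gaussian measure, which is the default measure on $\R^n$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. A rotation is any element of $O(n)$, and a random rotation is Haar distributed. With $z\sim\gamma_n$, write
\[
P_tf(x)=\E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big),\qquad K_\sigma f(x)=\E f(x+\sigma z).
\]
Both operators commute with rotations. If $|f|\le1$, then $P_tf$ is $t^{-1/2}$-Lipschitz and $K_\sigma f$ is $\sigma^{-1}$-Lipschitz. We write $f^{=\ell}$ for the Hermite component of $f$ of degree $\ell$.

\subsection{Oracles with random answers}

For $F:\R^n\to[-1,1]$, the oracle $\cO(F)$ answers a query $x$ with a fresh random sign of mean $F(x)$. Thus an algorithm of precision $\sigma$ interacts with $\cO(K_\sigma f)$. Once its coins are fixed, a $q$-query algorithm is a binary decision tree with fewer than $2^q$ query points.

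\begin{lemma}\label{lem:compare}
Fix a decision tree of depth $q$, and let $F_1,F_2$ be jointly distributed random functions with values in $[-1,1]$. Suppose that $(\E|F_1(x)-F_2(x)|^q)^{1/q}\le\beta$ at each query point $x$. Then the acceptance probabilities on $\cO(F_1)$ and $\cO(F_2)$ differ by at most $q\beta$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the maximum of $|F_1-F_2|$ over the query points. Then $\E\Delta\le(2^q\beta^q)^{1/q}=2\beta$. Given $F_1$ and $F_2$, we can couple the two runs so that they separate at each step with probability at most $\Delta/2$.
\end{proof}

Random answers can be imitated by Boolean functions. Let $\iota:\R^n\to\R^d$ be a possibly random map, which we call the \emph{key}, such that $\iota(x)\ne\iota(x')$ almost surely for each fixed pair $x\neq x'$. Give each dyadic cube of side $2^{-j}$ in $\R^d$ an independent uniform threshold in $[-1,1]$. The \emph{rounding} of $F$ is $F^{[j]}(x)=\sgn(F(x)-\tau)$, where $\tau$ is the threshold of the cube containing $\iota(x)$.

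\begin{lemma}\label{lem:round}
Let $F$ be a random function with values in $[-1,1]$, and consider an algorithm that makes at most $q$ exact queries and never repeats one. As $j\to\infty$, its acceptance probability on $F^{[j]}$ tends to its acceptance probability on $\cO(F)$.
\end{lemma}
\begin{proof}
Fix the coins, $F$ and $\iota$. Almost surely, for all large $j$, distinct query points of the tree have keys in distinct cubes. The answers along each path are then independent and have the right means. Now apply dominated convergence.
\end{proof}

\subsection{Inequalities for surface area and concentration}

The surface area $\surf(h)$ of a Boolean function is the Gaussian perimeter of $\{h=1\}$. For a set with smooth boundary, this is the integral of the Gaussian density over the boundary. We use the following standard results.

\begin{fact}\label{fact:std}
\begin{enumerate}
\item (Ledoux~\cite{Led94}.) For Boolean $h$, $\E|h-P_th|\le C\sqrt t\,\surf(h)$.
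\item (Co-area formula.) If $H:\R^n\to[-1,1]$ is weakly differentiable, then $\int_{-1}^1\surf(\sgn(H-\tau))\,d\tau=\E|\nabla H|$.
\item (Poincar\'e inequality.) For Lipschitz $F$, $\mathsf{Var}[F]\le\E|\nabla F|^2$.
\item (Hypercontractivity; see~\cite{OD14}.) If $x,y\sim\gamma_n$ have correlation $\pm\frac12$, then $\Pr[x\in B,\,y\in B]\le\gamma_n(B)^{4/3}$ for every set $B$.
\item (Carbery--Wright~\cite{CW01}.) For a nonzero quadratic polynomial $p$, $\Pr[|p|\le\lambda\|p\|_2]\le C\sqrt\lambda$.
\item (See~\cite{DS01}.) For $m\ge q$, all singular values of an $m\times q$ standard Gaussian matrix lie within $\sqrt q+\lambda$ of $\sqrt m$, except with probability $2e^{-\lambda^2/2}$.
\end{enumerate}
\end{fact}

The next lemma merges two approximations into one. It is a variant of a lemma in~\cite{DMN19}.

\begin{lemma}\label{lem:merge}
Let $g$ be Boolean and $\eps$-close to a Boolean radial (respectively, linear) $k$-junta $h$. Suppose that $\E|g-G|\le2\eps$ for some weakly differentiable $G:\R^n\to[-1,1]$ with $\E|\nabla G|\le s$. Then $g$ is $4\eps$-close to a Boolean radial (respectively, linear) $k$-junta of surface area at most $3s$.
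\end{lemma}
\begin{proof}
Let $V$ be the subspace of $h$. Let $H$ be the average of $G$ over the rotations that fix $V$ pointwise (respectively, over the coordinates in $V^\perp$). By Jensen's inequality, $\E|\nabla H|\le s$ and $\E|H-h|\le\E|G-h|\le4\eps$. Hence $\E|H-g|\le6\eps$. For $\tau$ uniform in $[-1,1]$, the function $\sgn(H-\tau)$ has expected distance at most $3\eps$ from $g$ and expected surface area at most $s/2$. Since $\frac34+\frac16<1$, Markov's inequality gives a $\tau$ that meets both requirements.
\end{proof}

We say that $F$ is \emph{$L$-smooth at radius $\rho$} if its restriction to the sphere $\{|x|=\rho\}$ is $(L\sqrt n/\rho)$-Lipschitz. The following lemma is due to Schechtman~\cite{Sch89}.

\begin{lemma}\label{lem:sch}
Let $F$ be $L$-smooth at radius $\rho$, let $|x|=|x'|=\rho$, and let $U$ be a random rotation. For all $q\ge1$,
\[
\big(\E|F(Ux)-F(Ux')|^q\big)^{1/q}\le CL\sqrt q\,\frac{|x-x'|}{\rho}.
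\]
\end{lemma}
\begin{proof}
Write $Ux=a+b$ and $Ux'=a-b$, so that $a\perp b$. Given $a$, the vector $b$ is uniform on the sphere of radius $|x-x'|/2$ in $a^\perp$. The function $b\mapsto F(a+b)-F(a-b)$ is odd, so it has mean zero, and it is $(2L\sqrt n/\rho)$-Lipschitz. L\'evy's concentration inequality on this sphere gives the claim.
\end{proof}

\section{Algorithm to test rotations of a radial junta}\label{sec:alg}

The upper bounds all follow from one distance estimator.

\begin{theorem}\label{thm:alg}
Let $k,s\ge1$ and let $h$ be a Boolean radial $k$-junta with $\surf(h)\le s$. There is a non-adaptive algorithm, with at most $q=\poly(k,s,1/\eps)$ queries and precision $1/q$, that estimates $\dist(f,\Iso(h))$ to within $\eps$ with probability at least $2/3$, for every Boolean $f$.
\end{theorem}

To test $\Iso(g)$, choose $h$ within $\eps/4$ of $g$ as in the definition of $\kappa_{\eps/4}(g)$. Estimate $\dist(f,\Iso(h))$ to within $\eps/8$, and accept if the estimate is at most $\eps/2$. This is an $(\eps/10)$-tolerant $\eps$-tester, which proves the upper bound in the main theorem.

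If $\surf(g)\le s$ and $g$ is $(\eps/16)$-close to a Boolean radial $k$-junta, apply Lemma~\ref{lem:merge} with $G=P_tg$ and $t=c\eps^2/s^2$. It gives $\kappa_{\eps/4}(g)\le k+Cs/\eps$. Since exact queries can simulate imprecise ones, this proves the upper bound stated for exact queries.

We now set up the algorithm, which appears in Figure~\ref{fig:alg}. It is enough to achieve error $O(\eps)$. Put
\[
t=\eps^2/s^2,\qquad L=t^{-1/2},\qquad f_1=P_tf,\qquad F=P_tf_1,\qquad H=P_th.
\]
For every rotation $U$ we have $\E[F\cdot(H\circ U)]=\E[f\cdot((P_{3t}h)\circ U)]$. By Ledoux's inequality this is within $O(\eps)$ of $1-2\,\dist(f,h\circ U)$. Our task is to estimate its maximum over $U$.

The function $H$ is an $L$-Lipschitz radial $k$-junta. When $k<n$, its rotations are therefore the functions $H_0(Wx,|x-W^\top Wx|)$. Here $H_0:\R^k\times[0,\infty)\to[-1,1]$ is a fixed $L$-Lipschitz function, and $W$ ranges over \emph{frames}, that is, $k\times n$ matrices with $WW^\top=I$. For any $k\times n$ matrix $W$, define
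\[
\mathsf{Val}(W)=\E[F(x)H_0(Wx,|x|)].
\]
This function of $W$ is $L$-Lipschitz in the Frobenius norm.

Following~\cite{DMN19}, let $\phi_y(z)=f_1(e^{-t}y+\sqrt{1-e^{-2t}}z)$ and $w(y)=\E_z[z\,\phi_y(z)]$. Then $|w(y)|\le1$ and $\langle w(y),x\rangle=\phi_y^{=1}(x)$. Integration by parts gives $w(y)=\sqrt{e^{2t}-1}\,\nabla F(y)$. Let $M=\E[w(y)w(y)^\top]$, a matrix of trace at most $1$.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\linewidth}\small
\underline{\textsf{Inputs}}\quad the function $h$, the parameters $k,s,\eps$, and oracle access to $f$.

\medskip
\underline{\textsf{Parameters}}\quad $\lambda=\eps^2/(kL^2)$ and $N=\lceil CkL^2/(\lambda\eps)^2\rceil$.

\medskip
\underline{\textsf{Algorithm}}
\begin{enumerate}
\item If $n\le2N$, estimate $\E[F\cdot(H\circ U)]$ to within $\eps$ for all $U$ in an $(\eps/L)$-net of $O(n)$ in the Frobenius norm. Output the largest estimate and stop.
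\item Sample $y_1,\dots,y_N\sim\gamma_n$. Let $Y$ denote the $N\times n$ matrix with rows $w(y_i)$; it is never computed.
\item A \emph{candidate} is a pair of matrices $B\in\R^{k\times N}$ and $D\in\R^{k\times k}$ with entries in $[-1,1]$. For all candidates, estimate the following quantities to within $\eps$ and $\eps/L$ respectively, where $z\sim\gamma_k$ is independent of $x$:
\[
\mathsf{V}(B,D)=\E[F(x)H_0(BYx+Dz,|x|)],\qquad \Delta(B,D)=\|BYY^\top B^\top+DD^\top-I\|_F.
\]
\item Output the largest estimate of $\mathsf V$ among candidates whose estimate of $\Delta$ is at most $2\eps/L$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Estimate-best-rotation}}\label{fig:alg}
\end{figure}

\begin{claim}\label{clm:resample}
Let $n>2N$. Let $E$ be a subspace of dimension at most $k$ such that $u^\top Mu\le\lambda$ for all unit vectors $u\in E$. Suppose that the rows of $W_2$ lie in $E$ and the rows of $W_1$ lie in $E^\perp$. Then, with $z\sim\gamma_n$ independent of $x$,
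\[
\mathsf{Val}(W_1+W_2)=\E[F(x)H_0(W_1x+W_2z,|x|)]\pm O(\eps).
\]
\end{claim}
\begin{proof}
Obtain $x'$ from $x$ by resampling its component in $E$. The Poincar\'e inequality on $E$ gives
\[
\E(F(x)-F(x'))^2\le\frac{2k\lambda}{e^{2t}-1}\le\eps^2,\qquad \E(|x|-|x'|)^2\le\frac{2k}{n}\le\frac{\eps^2}{L^2}.
\]
So we may replace $F(x)$ and $|x|$ by $F(x')$ and $|x'|$ at a cost of $O(\eps)$. Finally, $W_1x=W_1x'$, and $W_2x$ is independent of $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step 1 is correct because $U\mapsto\E[F\cdot(H\circ U)]$ is $L$-Lipschitz. The net can be taken of size $(CL\sqrt n/\eps)^{n^2}$, so by Hoeffding's inequality this step needs only polynomially many queries to $\cO(F)$.

Now let $n>2N$. For a frame $W$,
\[
\E\big[|x|-|x-W^\top Wx|\big]\le\E\big[|Wx|^2/|x|\big]\le k/\sqrt n\le\eps/L.
\]
It therefore suffices to estimate $\mathsf{OPT}$, the maximum of $\mathsf{Val}$ over frames. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $\lambda$. Its rank is at most $1/\lambda$. Since $\E\|Y^\top Y/N-M\|_F^2\le1/N$, with probability at least $0.99$ we have
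\begin{equation}\label{eq:cov}
\|Y^\top Y/N-M\|_F\le\frac{\lambda\eps}{3L\sqrt k}.
\end{equation}

\emph{The output is at least $\mathsf{OPT}-O(\eps)$.} Given a frame $W$, put $W_1=W\Pi$ and $W_2=W-W_1$. We can write $W_1=JM$, where the rows of $J$ have norm at most $1/\lambda$. Then $B=JY^\top/N$ and $D=(W_2W_2^\top)^{1/2}$ form a candidate, and \eqref{eq:cov} gives $\|BY-W_1\|_F\le\eps/(3L)$. Since $W_1W_1^\top+DD^\top=I$, it follows that $\Delta(B,D)\le\eps/L$. Claim~\ref{clm:resample}, applied to the row space of $W_2$, gives $\mathsf V(B,D)=\mathsf{Val}(W)\pm O(\eps)$.

\emph{The output is at most $\mathsf{OPT}+O(\eps)$.} Suppose that $\Delta(B,D)\le3\eps/L$. Because $n>N+1/\lambda+k$, there is a frame $\Xi$ whose rows are orthogonal to the rows of $Y$ and to the range of $\Pi$. Put $W'=BY+D\Xi$. Claim~\ref{clm:resample} gives $\mathsf V(B,D)=\mathsf{Val}(W')\pm O(\eps)$. Also $\|W'W'^\top-I\|_F=\Delta(B,D)$. Replacing the singular values of $W'$ by $1$ thus yields a frame within $3\eps/L$ of $W'$. Hence $\mathsf{Val}(W')\le\mathsf{OPT}+3\eps$.

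\emph{Implementing Step 3.} For $\alpha\in(0,1)$,
\[
\frac1{2\alpha}\E_z\Big[\phi_y\big(\alpha x+\sqrt{1-\alpha^2}z\big)-\phi_y\big({-\alpha x}+\sqrt{1-\alpha^2}z\big)\Big]=\sum_{\ell\text{ odd}}\alpha^{\ell-1}\phi_y^{=\ell}(x).
\]
Sampling the left side with $O(\alpha^{-6})$ queries to $\cO(f_1)$ estimates $\langle w(y),x\rangle$ with root mean square error at most $2\alpha^2$, over $x\sim\gamma_n$ and the samples. One further query gives a sign $b$ of mean $F(x)$. So we can draw independent copies of $(b,Yx,z,|x|)$, with inverse polynomial error in $Yx$, at polynomial cost.

These samples estimate $YY^\top=\E[(Yx)(Yx)^\top]$ to inverse polynomial accuracy, and hence estimate $\Delta$ for all candidates. The variable $b\,H_0(BYx+Dz,|x|)$ is bounded by $1$. As a function of $(B,D)$ it is Lipschitz with constant $L(|Yx|+|z|)$, whose mean is at most $L(\sqrt N+\sqrt k)$. Take a net of the candidates with inverse polynomial mesh; the logarithm of its size is polynomial. Hoeffding's inequality controls the empirical means on the net. Markov's inequality controls, for all candidates at once, the errors from rounding to the net and from approximating $Yx$. Thus polynomially many samples suffice, with failure probability at most $0.1$.

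\emph{Precision.} Every query above is a non-adaptive query to $\cO(f_1)$ at a point $v$ whose marginal law is $\gamma_n$. Choose $q\ge100$, polynomially bounded, that exceeds the number of queries and satisfies $q^{-2}\le1-e^{-2t}$. At precision $1/q$ we implement the query by sending $e^{-t}v+\sqrt{1-e^{-2t}-q^{-2}}\,z$ for a fresh $z\sim\gamma_n$. By Markov's inequality, some such point has norm above $q\sqrt n$ with probability at most $1/q$. In that case the algorithm gives up.
\end{proof}

\section{A lower bound for every function}\label{sec:lb}

This section contains three results. In the first two, $g:\R^n\to\bits$ is arbitrary.

\begin{theorem}\label{thm:sim}
For every algorithm with $q$ queries and precision $\sigma$, there is a distribution on Boolean radial $m$-juntas, with $m\le Cq^7/\sigma^4$, on which its acceptance probability is within $0.1$ of its acceptance probability on a random rotation of $g$.
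\end{theorem}

\begin{theorem}\label{thm:lb}
If $\Iso(g)$ has an $\eps$-tester with $q$ queries and precision $\sigma$, then $g$ is $4\eps$-close to a Boolean radial $(Cq^7/\sigma^4)$-junta of surface area at most $Cq^{3/2}/\sigma^2$. In particular, $\kappa_{4\eps}(g)\le C\,Q_\eps(g)^{11}$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $\cP$ be a rotation-invariant set of Boolean functions on $\R^n$ with a member of surface area at most $s$, where $s\ge1$. Let $\eta\in(0,1)$. If $\cP$ has an $\eta$-tolerant $\eps$-tester with $q$ exact queries, then some member of $\cP$ is $\eps$-close to a Boolean radial $(Cq^4s^2/\eta^2)$-junta.
\end{theorem}

They rest on two lemmas, which we state now and prove at the end of the section. For $m\le n$, let $\Pi_m$ be the projection onto the first $m$ coordinates. Put $\mathsf c(x)=|x|\,\Pi_mx/|\Pi_mx|$, with $\mathsf c(x)=|x|e_1$ if $\Pi_mx=0$. The \emph{$m$-compression} of $F$ is the random function
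\[
F_m(x)=F\big(U\,\mathsf c(U'x)\big),
\]
where $U$ and $U'$ are independent random rotations. It depends on $x$ only through the key $\iota(x)=(\Pi_mU'x,|x|)$. Its roundings with this key are Boolean radial $m$-juntas.

\begin{lemma}[Compression]\label{lem:compress}
Let $L\ge1$ and let $F:\R^n\to[-1,1]$ be $L$-smooth at every radius. For every $q$-query algorithm, the acceptance probabilities on $\cO(F\circ U)$ and $\cO(F_m)$ differ by at most $CLq^2/\sqrt m$.
\end{lemma}

\begin{lemma}[Blurring]\label{lem:blur}
For every $g:\R^n\to\bits$ and $\delta\in(0,1)$ there is a weakly differentiable $G:\R^n\to[-1,1]$ with the following properties.
\begin{enumerate}
\item $G$ is $(1/\delta)$-smooth at every radius, and $\E|\nabla G|\le2/\delta$.
\item Let $\sigma\in(0,1]$ and let $U$ be a random rotation. For every algorithm that makes $q$ queries of norm at most $\sqrt n/\sigma$, the acceptance probabilities on $\cO((K_\sigma g)\circ U)$ and $\cO((K_\sigma G)\circ U)$ differ by at most $Cq^{3/2}\delta/\sigma^2$.
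\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Count the perturbations $\sigma z$ among the coins of the algorithm. This turns it into an algorithm $\mathcal A$ with $q$ exact queries, which are almost surely distinct. Running $\mathcal A$ on $\cO(F)$ is the same as running the original algorithm on $\cO(K_\sigma F)$.

Take $G$ from Lemma~\ref{lem:blur} with $\delta=c\sigma^2q^{-3/2}$, and let $m=\lceil Cq^4/\delta^2\rceil$. If $m\ge n$, the rotations of $g$ are themselves radial $m$-juntas and we are done. Otherwise, pass from $g\circ U$ to $\cO(G\circ U)$, then to $\cO(G_m)$, and then to the rounding $G_m^{[j]}$ with $j$ large. By Lemmas~\ref{lem:blur}, \ref{lem:compress} and~\ref{lem:round}, for suitable constants each step changes the acceptance probability of $\mathcal A$ by at most $0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Keep the notation of the previous proof. By Theorem~\ref{thm:sim}, the tester accepts some Boolean radial $m$-junta with probability more than $1/3$. This function is $\eps$-close to a rotation of $g$. So $g$ is itself $\eps$-close to a Boolean radial $m$-junta.

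We claim next that $\max_R\E[G\cdot(g\circ R)]\ge1-2\eps$, where $R$ ranges over $O(n)$. Let $h_j$ be the rounding of $G\circ U$ with the key $\iota(x)=x$. Given $U$, for each fixed $R$ the correlation $\E_x[h_j\cdot(g\circ R)]$ has mean $\E_x[(G\circ U)(g\circ R)]$. Its variance is at most the largest Gaussian measure of a cube, which tends to zero. Since $\Iso(g)$ is compact in $L_1(\gamma_n)$,
\[
\max_R\E_x[h_j\cdot(g\circ R)]\longrightarrow\max_R\E[G\cdot(g\circ R)]\quad\text{in probability.}
\]
If the claim failed, $h_j$ would be $\eps$-far from $\Iso(g)$ with probability tending to one. By Lemma~\ref{lem:round}, $\mathcal A$ would accept $\cO(G\circ U)$ with probability at most $1/3$. But by Lemma~\ref{lem:blur} it accepts with probability at least $2/3-0.03$.

For $a\in[-1,1]$ and $b\in\bits$ we have $|a-b|=1-ab$. So the claim says that some rotation of $G$ is within $2\eps$ of $g$ in $L_1$. Lemma~\ref{lem:merge} completes the proof.
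\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $g\in\cP$ have $\surf(g)\le s$, and let $m=\lceil Cq^4s^2/\eta^2\rceil$. We may assume that $m<n$ and that the tester never repeats a query. Put $t=c\eta^2/s^2$. Let $F=P_tg$ on the ball of radius $2\sqrt n$ and $F=0$ outside it. Then $F$ is $(2/\sqrt t)$-smooth at every radius. By Ledoux's and Chebyshev's inequalities, $\E|F-g|\le Cs\sqrt t+1/n\le\eta/10$.

A rounding of $F\circ U$ with the key $\iota(x)=x$ has expected distance at most $\eta/20$ from $g\circ U$. It is therefore accepted with probability at least $0.95\cdot\frac23>0.6$. By Lemmas~\ref{lem:round} and~\ref{lem:compress}, the oracle $\cO(F_m)$ is accepted with probability at least $0.5$. By Lemma~\ref{lem:round} again, some Boolean radial $m$-junta is accepted with probability more than $1/3$. Its distance from $\cP$ is less than $\eps$.
\end{proof}

The norm disappears if the tester has to work in every ambient dimension.

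\begin{corollary}\label{cor:linear}
Let $g:\R^n\to\bits$. Suppose that for every $n'\ge n$ we have $Q_\eps(g)\le q$ when $g$ is viewed as a function on $\R^{n'}$. Then $g$ is $8\eps$-close to a Boolean linear $(Cq^{11})$-junta on $\R^n$ of surface area at most $Cq^{7/2}$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:lb} gives two functions on $\R^{n'}$. The first is a Boolean radial junta $h_0(\Pi_Vx,|x|)$ that is $\eps$-close to $g$, where $\Pi_V$ projects onto a subspace $V$ of dimension $m\le Cq^{11}$. The second is a function $G$ with $\E|G-g|\le2\eps$ and $\E|\nabla G|\le Cq^{7/2}$.

The subspace $\R^n+V$ has dimension at most $n+m$. For large $n'$, the joint law of $|x|$ and the projection of $x$ to this subspace is within $\eps$, in total variation, of the product of its marginals. Hence for some fixed $\rho$ the function $h_0(\Pi_Vx,\rho)$ is $2\eps$-close to $g$. Fixing the last $n'-n$ coordinates suitably gives a linear $m$-junta on $\R^n$ that is $2\eps$-close to $g$. Integrate those coordinates out of $G$ and apply Lemma~\ref{lem:merge}.
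\end{proof}

\subsection{Compression cannot be detected}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
We may assume that $q\le m$ and that the algorithm is a decision tree. Let $\Phi$ be either $F\circ U$ or $F_m$. The law of $\Phi$ is unchanged by composing it on the right with a fixed rotation. A leaf with queries $x_i$ and answers $b_i$ is reached with probability $\E\prod_i\frac12(1+b_i\Phi(x_i))$, so this probability depends only on the Gram matrix of the $x_i$. Working down from the root, replace each query at depth $i$ by a vector in $\R^i$ with the same norm and the same inner products with its ancestors. Neither acceptance probability changes, and now all queries lie in $\R^q\subseteq\R^n$.

Let $Z$ be the restriction of $\Pi_mU'$ to $\R^q$. It is almost surely injective. Write its polar decomposition as $Z=RA$, with $A$ positive definite on $\R^q$ and $R$ an isometry, and extend $R$ to a rotation of $\R^n$. For nonzero $x\in\R^q$,
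\[
F_m(x)=F(URx'),\qquad\text{where } x'=|x|\,\frac{Ax}{|Ax|}.
\]
Given $U'$, the rotation $UR$ is Haar distributed. So we may couple $F_m$ with $F\circ UR$. The two functions agree at the origin.

Let $r(A)$ be the ratio of the smallest singular value of $A$ to the largest. Then $\big\|A/\|A\|-I\big\|=1-r(A)$ in operator norm, and so $|x'-x|\le2(1-r(A))|x|$. By Lemmas~\ref{lem:sch} and~\ref{lem:compare}, given $U'$ the acceptance probabilities differ by at most $CLq^{3/2}(1-r(A))$.

It remains to bound $\E[1-r(A)]$. Let $X$ be an $n\times q$ standard Gaussian matrix and let $X_1$ consist of its first $m$ rows. The first $q$ columns of $U'$ have the law of $X(X^\top X)^{-1/2}$. So $r(A)$ has the law of $r(X_1(X^\top X)^{-1/2})$, which is at least $r(X_1)\,r(X)$. By Fact~\ref{fact:std}(6),
\[
\E[1-r(A)]\le\E[1-r(X_1)]+\E[1-r(X)]\le C\sqrt{q/m}.\qedhere
\]
\end{proof}

\subsection{Blurring cannot be detected at finite precision}

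\begin{proof}[Proof of Lemma~\ref{lem:blur}]
Let $z\sim\gamma_n$ and $\zeta\sim\gamma_1$ be independent. For $x\ne0$ and $\theta=x/|x|$, put
\[
x^z=|x|\,\frac{\theta+\delta z/\sqrt n}{|\theta+\delta z/\sqrt n|},
\]
and put $0^z=0$. Define an angular and a radial averaging operator by
\[
Th(x)=\E h(x^z),\qquad Sh(x)=\E h\big(e^{\delta\zeta/\sqrt n}x\big),
\]
and let $G=STg$.

Consider the function $(v,\ell)\mapsto g(e^\ell v/|v|)$ on $\R^n\times\R$, and convolve it with a Gaussian of standard deviation $\delta/\sqrt n$ in each coordinate. The result is smooth and $(\sqrt n/\delta)$-Lipschitz, and its value at $(\theta,\log|x|)$ is $G(x)$. Hence $G$ is $(1/\delta)$-smooth at every radius, and $|\nabla G(x)|\le\sqrt n/(\delta|x|)$ for $x\ne0$. Since $\E|x|^{-2}=1/(n-2)\le3/n$, the first item follows.

For the second item, fix $x$ with $|x|\le\sqrt n/\sigma$. We remove the two operators in turn.

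The family of Gaussians $N(e^\ell x,e^{2\ell}\sigma^2I)$ has Fisher information $|x|^2/\sigma^2+2n\le3n/\sigma^4$ with respect to $\ell$. So the laws of $e^\ell(x+\sigma z)$ and $x+\sigma z$ are within $|\ell|\sqrt n/\sigma^2$ in total variation. Taking $\ell=\delta\zeta/\sqrt n$ gives
\begin{equation}\label{eq:radial}
|K_\sigma G(x)-K_\sigma Tg(x)|\le2\delta/\sigma^2.
\end{equation}
The same bound holds at $Ux$ for every rotation $U$.

Next, $K_\sigma T=TK_\sigma$. At $x=0$ this is clear. For $x\neq0$, view each side as a two-step random walk from $x$. By symmetry, the law of the endpoint is determined by the joint law of its norm and its angle with $x$. The $T$ step preserves the norm and turns by an angle $a$ whose law does not depend on the norm. The $K_\sigma$ step produces a norm $\rho$ and turns by an angle $b$, and the law of $(\rho,b)$ depends only on $|x|$. In either order, the final norm is $\rho$ and the cosine of the total angle is $\cos a\cos b+\omega\sin a\sin b$. Here $\omega$ is a coordinate of a uniform point of $\mathbb S^{n-2}$, and $a$, $(\rho,b)$ and $\omega$ are independent. So the two operators commute, and
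\[
K_\sigma Tg(Ux)-K_\sigma g(Ux)=\E_z\big[K_\sigma g(Ux^z)-K_\sigma g(Ux)\big].
\]

The function $K_\sigma g$ is $\sigma^{-1}$-Lipschitz, so it is $\sigma^{-2}$-smooth at radius $|x|$. Also $\E|x^z-x|\le2\delta|x|$. By Minkowski's inequality and Lemma~\ref{lem:sch}, the last display has $L_q$ norm at most $C\sqrt q\,\delta/\sigma^2$ over the choice of $U$. Combining this with \eqref{eq:radial} and Lemma~\ref{lem:compare} proves the second item.
\end{proof}

\section{Self-testing functions for exact queries}\label{sec:self}

We now show that the hypotheses of Section~\ref{sec:lb} are needed.

\begin{theorem}\label{thm:self}
Let $g_0:\R^n\to\bits$ and $\beta\in(0,1)$. There is a function $g$ with $\dist(g,g_0)\le\beta$ such that, for every $\eps\in(0,1/2)$, $\Iso(g)$ has a non-adaptive, $(c\beta\eps^2)$-tolerant $\eps$-tester with at most $C/\eps$ exact queries. There is also a function equal to $g_0$ almost everywhere for which the same holds without tolerance.
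\end{theorem}

\begin{corollary}\label{cor:sep}
There is an absolute constant $\eps_0>0$ such that for every even $n\ge4$ some $g:\R^n\to\bits$ has the following properties.
\begin{enumerate}
\item $g$ is $\eps_0$-far from every Boolean radial $(\eps_0n)$-junta.
\item For every $\eps\in(0,1/2)$, $\Iso(g)$ has a $(c\eps^2)$-tolerant $\eps$-tester with $O(1/\eps)$ exact queries.
\item Estimating the distance to $\Iso(g)$ to within $\eps_0/10$ requires $\Omega(n^{1/4})$ exact queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $A$ be a diagonal matrix with entries $\pm1$ and trace zero. Put $p(x)=x^\top Ax/\sqrt{2n}$, so that $\|p\|_2=1$, and let $g_0=\sgn(p)$. Quadratic threshold functions have surface area $O(1)$~\cite{Kan11}, and $\E[g_0p]=\E|p|\ge c$ by Fact~\ref{fact:std}(5).

Let $h$ be a Boolean radial junta whose subspace $V$ has dimension $k\le n/2$. Average $A$ over the rotations that fix $V$ pointwise. This keeps the block of $A$ on $V$, removes the off-diagonal blocks, and leaves on $V^\perp$ a scalar matrix whose trace is at most $k$ in absolute value. So the average of $p$ has squared norm at most $(k+k^2/(n-k))/n\le2k/n$. Therefore
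\[
c\le\E[hp]+\E[(g_0-h)p]\le\sqrt{2k/n}+2\sqrt{\dist(g_0,h)}.
\]
For small $\eps_0$, it follows that $g_0$ is $2\eps_0$-far from all Boolean radial $(\eps_0n)$-juntas.

Take $g$ from Theorem~\ref{thm:self} with $\beta=\eps_0/10$. The first two items are immediate. An estimator as in the third item gives an $(\eps_0/5)$-tolerant $\eps_0$-tester for $\Iso(g_0)$. Theorem~\ref{thm:exact} then forces $q^4\ge cn$.
\end{proof}

The proof of Theorem~\ref{thm:self} uses two tools. The first is the long code~\cite{BGS98}. For a finite set $\Omega$, the \emph{dictator} with label $u\in\Omega$ is the table $a\mapsto a(u)$, indexed by $a\in\bits^\Omega$.

\begin{fact}[{See \cite[Section 7.1]{OD14}}]\label{fact:dict}
There is a non-adaptive test that makes $O(1)$ queries to a table $T:\bits^\Omega\to\bits$, each uniformly distributed. It always accepts dictators. It rejects any table with probability at least $c$ times the distance of that table from the nearest dictator.
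\end{fact}

To \emph{read} a predicate $b\in\bits^\Omega$ from $T$, pick a uniform $a$ and return $T(a)T(ab)$. If $T$ is within distance $d$ of the dictator with label $u$, the result is $b(u)$ except with probability $2d$.

The second tool is proved in Appendix~\ref{app:blr}. A \emph{Gaussian triangle} is a jointly Gaussian triple $(x,y,z)$ of standard Gaussian vectors with pairwise correlation $-\frac12$. It satisfies $x+y+z=0$.

\begin{lemma}\label{lem:blr}
Let $u:\R^n\to\R^n$, $\alpha>0$ and $0<\nu\le c$. Suppose that $\Pr[|u(x)+u(y)+u(z)|>\alpha]\le\nu$ for a Gaussian triangle $(x,y,z)$. Then there is a matrix $A$ with $\Pr[|u(x)-Ax|>\alpha/\sqrt\nu]\le2\nu$.
\end{lemma}

\subsection{The construction}

Choose disjoint intervals $I_1,I_2,\ldots$ with $\Pr[|x|\in I_j]=\beta2^{-j}$. We call $\{x:|x|\in I_j\}$ \emph{layer $j$}. Outside the layers, set $g=g_0$. We define $g$ on the layers in order. The role of layer $j$ is to certify everything defined before it.

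At stage $j$, the function $g$ is already defined on a set of measure at least $1-2^{1-j}$. Inside this set choose compact sets $E_j^+\subseteq\{g=1\}$ and $E_j^-\subseteq\{g=-1\}$ whose union $E_j$ has measure at least $1-2^{2-j}$. The two sets are a positive distance apart. So there are $r_j>0$ and a Boolean function $g_j$ on $\R^n$ such that
\begin{equation}\label{eq:lusin}
g_j(v)=g(x)\quad\text{whenever } x\in E_j \text{ and } |v-x|\le r_j.
\end{equation}
Choose $\alpha_j>0$ sufficiently small in terms of $n$, $j$ and $r_j$. Then choose $\mu_j>0$ sufficiently small in terms of these and $\alpha_j$. Let $\Omega_j$ be a finite $\mu_j$-net of the unit sphere, and let $\pi_j$ send each unit vector to a nearest point of the net. Split $I_j$ into intervals $I_{j,a}$ of equal probability, indexed by $a\in\bits^{\Omega_j}$, and set
\[
g(x)=a\big(\pi_j(x/|x|)\big)\quad\text{for } |x|\in I_{j,a}.
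\]
The layers have total measure $\beta$, so $\dist(g,g_0)\le\beta$.

For $\omega\in(0,1)$, let $\rho_j(a,\omega)$ be the $\omega$-quantile of $|x|$ conditioned on $|x|\in I_{j,a}$. The test in Figure~\ref{fig:self} makes $O(1)$ non-adaptive queries.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\linewidth}\small
\underline{\textsf{Inputs}}\quad a layer $j$ and exact oracle access to $f$.

\medskip
\underline{\textsf{Algorithm}}
\begin{enumerate}
\item Sample a uniform $\omega\in(0,1)$ and a Gaussian triangle $(x,y,z)$. For $v\ne0$, let $T_v$ be the table $a\mapsto f\big(\rho_j(a,\omega)\,v/|v|\big)$.
\item Run the test of Fact~\ref{fact:dict} on $T_x$.
\item Sample $\xi\sim N(0,\alpha_j^{-2}I)$. For each $v\in\{x,y,z\}$, read from $T_v$ the first five binary digits of the fractional part of $|v|\langle\xi,u\rangle$, viewed as five predicates of the label $u\in\Omega_j$. Check that the three resulting multiples of $1/32$ have a sum within $1/8$ of an integer.
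\item Read the predicate $u\mapsto g_j(|x|u)$ from $T_x$, and check that the result equals $f(x)$.
\item Accept if all checks pass.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Check-layer}}\label{fig:self}
\end{figure}

\begin{claim}\label{clm:complete}
If $f$ is $\eta$-close to a rotation of $g$, then \textsf{Check-layer} rejects with probability at most $C(2^{-j}+\eta2^j/\beta)$.
\end{claim}
\begin{proof}
First let $f=g\circ U$. Then $T_v$ is the dictator with label $\pi_j(Uv/|v|)$, so Step 2 passes and all reads are correct. The vector $|v|\,\pi_j(Uv/|v|)$ is within $\mu_j|v|$ of $Uv$. Hence the three such vectors have a sum of norm at most $\mu_j(|x|+|y|+|z|)$. For small $\mu_j$, the inner product of this sum with $\xi$ is at most $1/32$ in absolute value, except with probability $2^{-j}$. Truncation to five digits adds an error of less than $3/32$, so Step 3 then passes. By \eqref{eq:lusin}, Step 4 passes if $Ux\in E_j$ and $\mu_j|x|\le r_j$. This fails with probability at most $5\cdot2^{-j}$.

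Each query has law $\gamma_n$, or $\gamma_n$ conditioned on layer $j$. So changing $f$ on a set of measure $\eta$ changes a given answer with probability at most $\eta2^j/\beta$.
\end{proof}

\begin{claim}\label{clm:sound}
Let $2^{-j}\le p\le c$. If \textsf{Check-layer} rejects $f$ with probability at most $p$, then $\dist(f,\Iso(g))\le Cp$.
\end{claim}
\begin{proof}
Fix an $\omega$ for which the rejection probability is at most $p$. For $v\ne0$, let $u(v)$ be $|v|$ times the label of a dictator nearest to $T_v$. Note that $|u(v)|=|v|$. By Step 2, the expected distance of $T_x$ from that dictator is at most $Cp$. So all reads agree with these labels, except with probability $Cp$. Step 4 now gives
\begin{equation}\label{eq:agree}
\Pr[f(x)\ne g_j(u(x))]\le Cp.
\end{equation}

Suppose that $d=u(x)+u(y)+u(z)$ has norm more than $\alpha_j$. Then $\langle\xi,d\rangle$ is a Gaussian of variance at least $1$, so with probability at least $1/3$ it is more than $1/4$ away from every integer. In that case Step 3 rejects if the reads are correct. Hence $\Pr[|d|>\alpha_j]\le\nu$, where $\nu=Cp\ge2^{-j}$. By Lemma~\ref{lem:blr}, there is a matrix $A$ such that
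\[
\Pr[|u(x)-Ax|>\alpha']\le Cp,\qquad\text{where }\alpha'=2^j\alpha_j\le1.
\]

Since $|u(x)|=|x|$, with probability at least $1/2$ we have both $\big||Ax|-|x|\big|\le\alpha'$ and $|x|\le2\sqrt n$. On this event, $|x^\top(A^\top A-I)x|\le5\alpha'\sqrt n$. By Fact~\ref{fact:std}(5), this quadratic form has $L_2$ norm at most $C\alpha'\sqrt n$, and therefore $\|A^\top A-I\|_F\le C\alpha'\sqrt n$. Replacing the singular values of $A$ by $1$ gives a rotation $U$ with $\|A-U\|_F\le C\alpha'\sqrt n$.

For small $\alpha_j$ we have $\alpha'\le r_j/2$ and $\Pr[|Ax-Ux|>r_j/2]\le2^{-j}$. So, except with probability $Cp$, both $Ux\in E_j$ and $|u(x)-Ux|\le r_j$ hold. By \eqref{eq:lusin} and \eqref{eq:agree}, $\dist(f,g\circ U)\le Cp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
Given $\eps$, put $p=c_1\eps$ and let $j$ be the least integer with $2^{-j}\le c_2p$, where $c_1$ and $c_2$ are small absolute constants. By Claim~\ref{clm:sound}, \textsf{Check-layer} rejects every $\eps$-far function with probability more than $p$. By Claim~\ref{clm:complete}, it rejects every $(c\beta\eps^2)$-close function with probability at most $p/2$. These cases can be told apart with $O(1/p)$ independent repetitions.

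For the last statement, carry out the same construction, but change $g_0$ only on the countably many spheres of radius $\rho_j(a,\frac12)$. Let the test always use $\omega=\frac12$. The proofs of Claim~\ref{clm:sound}, and of Claim~\ref{clm:complete} for $f=g\circ U$, are unchanged.
\end{proof}

\appendix
\section{A dimension-free linearity test with additive error}\label{app:blr}

\begin{proof}[Proof of Lemma~\ref{lem:blr}]
Call $M>0$ \emph{good} if some matrix $A$ satisfies $\Pr[|u(x)-Ax|>M]\le2\nu$. All large $M$ are good, with $A=0$, and any number larger than a good one is good. So it suffices to show that if $M\ge\alpha/\sqrt\nu$ is good, then so is $M/2$.

Let $A$ be a matrix witnessing that $M$ is good. Put $w(x)=u(x)-Ax$ and $\tilde w=w\cdot\mathbf 1\{|w|\le M\}$. The sum $\tilde w(x)+\tilde w(y)+\tilde w(z)$ always has norm at most $3M$. Because $x+y+z=0$, it has norm at most $\alpha$ except with probability $7\nu$. Its second moment is therefore at most $\alpha^2+63\nu M^2\le64\nu M^2$. Expanding in Hermite components, the same second moment equals
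\[
3\sum_{\ell\ge0}\big(1+2(-\tfrac12)^\ell\big)\E|\tilde w^{=\ell}|^2\ \ge\ 2\E|\tilde w-\tilde w^{=1}|^2.
\]
Put $w'=w-\tilde w^{=1}$, which again differs from $u$ by a linear map. By Chebyshev's inequality, the set $B=\{|w'|>M/8\}$ has measure at most $2\nu+64\cdot32\,\nu=2050\,\nu$.

This step reduced the error but enlarged the exceptional set, and we now shrink the set again. We may assume that $\nu\le1/16$, so that $\alpha\le M/4$. Suppose that $|w'(x)|>M/2$ and $|w'(x)+w'(y)+w'(z)|\le\alpha$. Then $x\in B$, and at least one of $y$ and $z$ is in $B$. By Fact~\ref{fact:std}(4),
\[
\Pr[|w'(x)|>M/2]\le\nu+2(2050\,\nu)^{4/3}.
\]
The right side is at most $2\nu$ when $\nu$ is below an absolute constant. Hence $M/2$ is good.
\end{proof}

\end{document}
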